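\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PX}{P_{\mathcal{X}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Pairwise Ranking with Low Noise:\\ Attainable Exponents and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast learning rates for pairwise ranking rest on noise conditions whose exponent $q$ is treated as a free parameter. It is not free, because every object ties with itself. We determine its range. If the preference function is H\"older of order $\alpha$ and the input domain has box-counting dimension at most $\varrho$, the supremum of the possible exponents is $\varrho/\alpha$ for $\alpha\le1$, and $\min\{\varrho,\,1+(\varrho-1)/\min\{\alpha,2\}\}$ for $\alpha>1$. Exponents above one are possible if and only if the labels may take at least four values. For every $q$ below the supremum, we show that the minimax excess ranking risk under a strong density condition has the exact order $n^{-\alpha(1+q)/(2\alpha+\varrho)}$. This rate can be faster than $1/n$ precisely when $(\alpha-2)(\varrho-1)>2$.
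\end{abstract}

\section{Introduction}

Learning to order objects from labelled examples is a basic task in information retrieval, credit scoring and medical prognosis. We study its pairwise form \cite{CLV,LS}. An object has a feature vector $x$ in a compact set $\X\subset\R^d$ and a label $y\in\R$. Objects are drawn independently from a distribution $P$, specified by a marginal $\PX$ and conditional laws $P(\cdot|x)$, $x\in\X$. A \emph{ranking rule} is a measurable $f:\X^2\to\R$, which predicts $y>y'$ when $f(x,x')\ge0$ and $y<y'$ otherwise. Its \emph{ranking risk} is the probability that the two labels differ and the prediction is wrong. The risk is minimized by the \emph{preference function}
\[
\eta(x,x'):=\iint\sgn(y-y')\,dP(y|x)\,dP(y'|x').
\]
With $\PX^2:=\PX\otimes\PX$, the \emph{excess ranking risk} is
\begin{equation}\label{excess}
\mathcal E(f)=\int_{\{f\ge0,\ \eta<0\}\cup\{f<0,\ \eta>0\}}|\eta|\,d\PX^2 .
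\end{equation}

A central question is how fast $\mathcal E$ can decrease with the sample size $n$. The known answers depend on a \emph{noise exponent} $q$, which requires the set $\{|\eta|\le t\}$ to have probability $O(t^q)$. Lei and Shi \cite{LS} analyzed Gaussian kernel estimators on a domain of box-counting dimension $\varrho$. Up to logarithms, they obtained the rates
\begin{equation}\label{LSrates}
n^{-\frac{\beta(q+1)}{\beta(q+2)+2\varrho(q+1)}}\qquad\text{and}\qquad n^{-\frac{(q+1)\alpha}{(q+2)(\alpha+\varrho)}}
\end{equation}
under a margin-noise condition of order $\beta$ and a smoothness condition of order $\alpha$, respectively. All $q\in[0,\infty]$ are allowed there.

In classification every $q$ is compatible with every smoothness and dimension, since the classes may be separated. Ranking is different. The function $\eta$ is skew-symmetric, so it vanishes on the diagonal, and the diagonal cannot be separated from the data. For binary labels this forces $q\le1$, and the plug-in rates of \cite{CR} stay slower than $1/n$. For general labels, two questions arise: which noise exponents occur at all, and what is the best rate for those that do? Our contributions are as follows.

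\begin{itemize}
\item We find the exact supremum $q^*(\alpha,\varrho)$ of the noise exponents compatible with smoothness $\alpha$ and dimension $\varrho$ (Theorem \ref{Trange}). It is the same for the three noise conditions compared in \cite{LS}. Smoothness beyond order two costs nothing: $q^*=(\varrho+1)/2$ whenever $\alpha\ge2$ and $\varrho\ge1$. The examples for this case are self-similar measures on Heisenberg groups.
\item We show that $q\le1$ for every problem with at most three label values, that every $q<5/4$ occurs with four, and that the possible exponents grow polynomially with the number of values (Theorem \ref{Tgrades}). We also find all possible triples $(q,\beta,\varrho)$ (Theorem \ref{Tmargin}). It follows that the first rate in \eqref{LSrates} is always slower than $n^{-1/2}$.
\item Under a strong density condition we determine the minimax rate up to constants for every $q<q^*$ (Theorem \ref{Tminimax}). The lower bound covers the range in which the rate is faster than $1/n$, and we say exactly when that range is nonempty (Corollary \ref{Cfast}).
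\end{itemize}

Section \ref{Smain} states the assumptions and results, and Section \ref{Srel} relates them to earlier work. Section \ref{Sexp} proves Theorems \ref{Trange}--\ref{Tmargin}. Section \ref{Srates} uses the same constructions to derive the minimax rates.

\section{Main Results}\label{Smain}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on the fixed parameters of the assumptions or of the construction at hand. We write $a\asymp b$ if $a\lesssim b\lesssim a$. In the assumptions below, $A\ge1$ is a constant and all exponents are positive and finite.

\begin{assumption}\label{Anoise}
The distribution $P$ satisfies one of the following noise conditions:
\begin{align*}
\mathbf{TN}(q):&\quad \PX^2\{(x,x'):|\eta(x,x')|\le t\}\le At^q &&\text{for all }t>0;\\
\mathbf{NA}(q):&\quad \PX\{x':|\eta(x,x')|\le t\}\le At^q &&\text{for all }t>0\text{ and }x\in\X.
\end{align*}
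\end{assumption}

These are the conditions of \cite[Section 5.5]{LS}. As there, the zeros of $\eta$ are counted. Clearly $\mathbf{NA}(q)$ implies $\mathbf{TN}(q)$. A third condition, $\mathbf{LN}(q)$, asks that $\sup_x\E|\eta(x,X')|^{-q}<\infty$. It implies $\mathbf{NA}(q)$ and follows from $\mathbf{NA}(q')$ for any $q'>q$, so the suprema found below apply to it as well.

\begin{assumption}\label{Adim}
For every $r\in(0,1]$, the set $\X$ can be covered by at most $Ar^{-\varrho}$ balls of radius $r$.
\end{assumption}

For $\alpha>0$ put $k:=\lceil\alpha\rceil-1$ and $\kappa:=\min\{\alpha,2\}$. The norm of $C^\alpha$ is the maximum of the sup-norms of the partial derivatives of order at most $k$ and the $(\alpha-k)$-H\"older constants of those of order $k$.

\begin{assumption}\label{Asmooth}
The function $\eta$ is the restriction to $\X^2$ of a function in $C^\alpha(\R^{2d})$ of norm at most $A$.
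\end{assumption}

Passing to its skew-symmetric part, we may take the extension to be skew-symmetric. Define
\begin{equation}\label{qstar}
q^*(\alpha,\varrho):=
\begin{cases}
\varrho/\alpha, & \alpha\le1,\\
\min\{\varrho,\ 1+(\varrho-1)/\kappa\}, & \alpha>1.
\end{cases}
\end{equation}

\begin{theorem}\label{Trange}
Let $\alpha,\varrho>0$.
\begin{enumerate}
\item[(i)] If $P$ satisfies Assumptions \ref{Adim}, \ref{Asmooth} and $\mathbf{TN}(q)$, then $q\le q^*(\alpha,\varrho)$.
\item[(ii)] If $0<q<q^*(\alpha,\varrho)$, then for some $d$ and $A$ there is a distribution satisfying Assumptions \ref{Adim}, \ref{Asmooth} and $\mathbf{NA}(q)$. For $\alpha\ge2$ it can be chosen with finitely many label values, whose conditional probabilities are affine in $x$.
\item[(iii)] Suppose that in (i) the marginal $\PX$ dominates a positive multiple of the image of Lebesgue measure under a Lipschitz map $[0,1]^m\to\X$. Then $q\le1/\min\{\alpha,1\}$.
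\end{enumerate}
\end{theorem}

By (iii), a Lipschitz preference function has $q\le1$ as soon as the marginal has a density bounded below on a piece of a manifold. Thus the passage from manifolds to box-counting dimension admits noise exponents that such marginals cannot have.

The next result needs neither smoothness nor a dimension bound. Let $q_K$ be the supremum of all $q$ such that some distribution with at most $K$ label values satisfies $\mathbf{TN}(q)$.

\begin{theorem}\label{Tgrades}
We have $q_2=q_3=1$ and $5/4\le q_4\le q_5\le2$. There is an absolute constant $c>0$ such that
\[
cK^{1/3}\le q_K\le\lfloor K/2\rfloor\qquad\text{for all }K\ge2 .
\]
The lower bounds also hold with $\mathbf{NA}(q)$ in place of $\mathbf{TN}(q)$.
\end{theorem}

We turn to the margin-noise condition. If $\eta(x,x')\ne0$, let $\Delta(x,x')$ be the distance from $(x,x')$ to the set of pairs in $\X^2$ where $\sgn\eta$ has a different value. Otherwise let $\Delta(x,x'):=0$. The condition of \cite[Assumption 5]{LS} is
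\begin{equation}\label{MN}
\int_{\{\Delta<t\}}|\eta|\,d\PX^2\le At^\beta\qquad\text{for all }t>0 .
\end{equation}

\begin{theorem}\label{Tmargin}
Let $q,\beta,\varrho>0$. A distribution satisfying $\mathbf{TN}(q)$, Assumption \ref{Adim} and \eqref{MN} exists, for some $d$ and $A$, if and only if $\beta\le\varrho(1+1/q)$.
\end{theorem}

\begin{remark}
Whenever its hypotheses can be met, the first rate in \eqref{LSrates} therefore has exponent at most $(q+1)/(3q+2)<1/2$.
\end{remark}

For the learning rates we use a strong density condition that makes sense for singular marginals. Let $\Pi_k$ be the space of polynomials on $\R^d$ of degree at most $k$, and let $B(x,h)$ be the closed Euclidean ball.

\begin{assumption}\label{Adens}
For every $x\in\X$ and $h\in(0,1]$ there is a probability measure $\nu$ with $x\in\supp\nu\subset B(x,h)$ such that
\[
h^\varrho\nu\le A\PX\qquad\text{and}\qquad\sup_{\supp\nu}p^2\le A\int p^2\,d\nu\quad\text{for all }p\in\Pi_k .
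\]
\end{assumption}

For example, a density bounded below on a cube satisfies this with $\varrho=d$. Assumption \ref{Adens} gives $\PX(B(x,h))\ge h^\varrho/A$, so it implies Assumption \ref{Adim} with another constant.

Given an i.i.d.\ sample $\mathbf z=\{(X_i,Y_i)\}_{i=1}^n$, put $h:=n^{-1/(2\alpha+\varrho)}$. Let $W(x)\in\R^n$ minimize
\begin{equation}\label{weights}
J(W):=\|W\|_1^2+nh^\varrho\|W\|_2^2
\end{equation}
subject to $W_i=0$ for $X_i\notin B(x,h)$ and $\sum_iW_ip(X_i)=p(x)$ for all $p\in\Pi_k$. Put $W(x):=0$ if these constraints are infeasible. The minimizer is unique and is a semialgebraic, hence measurable, function of $(x,X_1,\dots,X_n)$. Our estimator is
\begin{equation}\label{est}
f_{\mathbf z}(x,x'):=\sum_{i,j=1}^nW_i(x)W_j(x')\sgn(Y_i-Y_j).
\end{equation}
It does not use $q$. Let $\mathcal P_{\rm TN}$ and $\mathcal P_{\rm NA}$ be the classes of distributions with $\X\subset\R^d$ that satisfy Assumptions \ref{Asmooth}, \ref{Adens} and the indicated noise condition. Thus $\mathcal P_{\rm NA}\subset\mathcal P_{\rm TN}$, and both classes are empty if $q>q^*(\alpha,\varrho)$.

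\begin{theorem}\label{Tminimax}
Let $\alpha,\varrho>0$ and $0<q<q^*(\alpha,\varrho)$. If $d$ and $A$ are large enough in terms of $(\alpha,\varrho,q)$, then for all $n\ge1$,
\[
n^{-\frac{\alpha(1+q)}{2\alpha+\varrho}}
\lesssim\inf_{\widehat f}\sup_{P\in\mathcal P_{\rm NA}}\E\,\mathcal E(\widehat f)
\le\sup_{P\in\mathcal P_{\rm TN}}\E\,\mathcal E(f_{\mathbf z})
\lesssim n^{-\frac{\alpha(1+q)}{2\alpha+\varrho}} .
\]
The infimum is over all estimators, even those that know $\PX$. The last inequality holds for all $d$, $A$ and $q$.
\end{theorem}

In particular, under strong density the global noise condition gives no better minimax rate than $\mathbf{TN}(q)$.

\begin{corollary}\label{Cfast}
There is a $q<q^*(\alpha,\varrho)$ for which the minimax rate of Theorem \ref{Tminimax} is $o(1/n)$ if and only if $(\alpha-2)(\varrho-1)>2$.
\end{corollary}

\begin{remark}\label{Rfour}
Four label values suffice for such rates. For every $\theta<9/8$, some class $\mathcal P_{\rm NA}$ on which \eqref{est} has expected excess risk $O(n^{-\theta})$ contains a distribution with four label values.
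\end{remark}

\section{Discussions on Related Work}\label{Srel}

The model for our results is the work of Audibert and Tsybakov \cite{AT} on classification. Under strong density they proved the plug-in rate $n^{-\alpha(1+q)/(2\alpha+d)}$, gave a matching lower bound when $\alpha q\le d$, and studied the compatibility of $\alpha$ and $q$. For bipartite ranking, Cl\'emen\c con, Lugosi and Vayatis \cite{CLV} introduced $\mathbf{LN}(q)$ with $q\le1$. Cl\'emen\c con and Robbiano \cite{CR} introduced $\mathbf{NA}(q)$ and obtained plug-in rates that can be faster than $n^{-1/2}$ but not faster than $1/n$. Theorem \ref{Tgrades} shows that the restriction $q\le1$ persists for three label values, where an optimal scoring function still exists \cite{UL}, and ends at four.

Lei and Shi \cite{LS}, building on \cite{HS}, treated general labels and box-counting dimension, and we adopt their setting. The exponent in Theorem \ref{Tminimax} always exceeds the second exponent in \eqref{LSrates}. Our hypotheses are stronger, however: they use an $L_2$ Besov condition and need no density assumption. That rates for paired data depend on the dimension of one object was shown for dyadic regression in \cite{GNP}; see \cite{Zhou} for pairwise least squares with neural networks. Our upper bound combines this effect with the method of \cite{AT}. The main new results are the range of $q$ and the lower bound throughout that range.

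Several ideas come from outside learning theory. Koml\'os \cite{Kom} proved pigeonhole principles that find a nearly fair pair in a large family of random variables, and Lemma \ref{Ldiag} is in that spirit. The number $(\varrho+1)/2$ is half of the bound $\varrho+1$ on the Heisenberg dimension of a set of Euclidean dimension $\varrho$ \cite{BRS,BTW}. For $\alpha\ge2$, our covering argument and the shape of our examples follow that theory. Large dimension alone does not give a noise condition, because $\eta$ vanishes on a whole hyperplane through each point, and the rest of the support must stay away from it. We arrange this by arithmetic conditions on digits. The gadget for four labels iterates the elliptic ovoid over $\mathbb F_2$ in the manner of Ruzsa's digit constructions \cite{Ruz}. The vertical curves of dimension greater than two in \cite{AY} are closely related to the inequality $q_4>1$. The exponent $1/3$ in Theorem \ref{Tgrades} comes from the known $O(\log^3N)$ bound on the approximate rank of the $N\times N$ triangular matrix \cite{KMR}.

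Some questions remain open. We do not determine $q_K$ for $K\ge4$, and we do not decide whether $q=q^*$ is attained when $\alpha,\varrho>1$. Our lower bounds use singular marginals in a large ambient dimension. They make no claim about a prescribed small $d$ or about marginals with a Lebesgue density.

\section{Proofs of the Bounds on Noise Exponents}\label{Sexp}

We first derive the restrictions imposed by skew-symmetry. We then show which functions can be realized by labels, and construct examples that approach the restrictions.

\subsection{Restrictions from Skew-Symmetry}

If a probability space $(\X,\mu)$ is partitioned into $N$ sets, the Cauchy--Schwarz inequality gives
\begin{equation}\label{pigeon}
\mu^2\{(x,x'):x\text{ and }x'\text{ lie in the same set}\}\ge1/N .
\end{equation}

\begin{lemma}\label{Ldiag}
Let $\mu$ be a probability measure on a set $\X$ satisfying Assumption \ref{Adim}, and let $F\in C^\alpha(\R^{2d})$ be skew-symmetric. Then $\mu^2\{|F|\le t\}\gtrsim t^{q^*(\alpha,\varrho)}$ for $t\in(0,1]$.
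\end{lemma}

\begin{proof}
For $r\le1$, partition $\X$ into $O(r^{-\varrho})$ Borel pieces of diameter at most $2r$. Since $F(x,x)=0$, two points of one piece satisfy $|F(x,x')|\lesssim r^{\min\{\alpha,1\}}$. By \eqref{pigeon}, the claim holds with the exponent $\varrho/\min\{\alpha,1\}$.

Now let $\alpha>1$ and fix a point $x_0$ in a piece. By skew-symmetry, the gradient of $F$ at $(x_0,x_0)$ has the form $(g,-g)$, where $|g|\lesssim1$. For $x,x'$ in that piece, Taylor's formula gives
\[
F(x,x')=\langle g,x-x'\rangle+O(r^\kappa).
\]
Cut the piece into $O(r^{1-\kappa})$ slabs, on each of which $\langle g,x\rangle$ varies by at most $r^\kappa$. There are $O(r^{1-\kappa-\varrho})$ slabs in total, and $|F|\lesssim r^\kappa$ on pairs from one slab. So the claim also holds with the exponent $(\varrho+\kappa-1)/\kappa$.
\end{proof}

\begin{lemma}\label{Lcube}
Let $F$ be skew-symmetric on $[0,1]^m\times[0,1]^m$ and H\"older of order $a\le1$. Then $\{|F|\le t\}$ has Lebesgue measure $\gtrsim t^{1/a}$ for $t\in(0,1]$.
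\end{lemma}

\begin{proof}
Let $U,V$ be independent and uniform on $[0,1]^{2m}$. The law of $F(U)$ is symmetric, so $F(U)F(V)\le0$ with probability at least $1/2$. Join $U$ to $V$ by changing the coordinates one after another. On that event, $F$ has a zero on one of the $2m$ segments. Each segment lies on a uniformly distributed line parallel to a fixed axis. Hence, for some axis, a fraction at least $1/(4m)$ of the parallel lines meet a zero of $F$. Each such line contains an interval of length $\gtrsim t^{1/a}$ on which $|F|\le t$. Apply Fubini's theorem.
\end{proof}

\subsection{Realizing Preference Functions}

Let $(E,\omega)$ be a symplectic space, that is, a finite-dimensional real vector space with a nondegenerate skew-symmetric bilinear form. Two such spaces of equal dimension are isomorphic. On $E\times\R$ define
\begin{gather*}
G((u,v),(u',v')):=v-v'+\omega(u,u'),\\
(u,v)*(u',v'):=(u+u',\,v+v'+\omega(u,u')),\qquad D_\lambda(u,v):=(\lambda u,\lambda^2v).
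\end{gather*}
These are the product and the dilations of a Heisenberg group. Expanding the definitions gives
\begin{equation}\label{inv}
G(g*\xi,g*\xi')=G(\xi,\xi'),\qquad G(D_\lambda\xi,D_\lambda\xi')=\lambda^2G(\xi,\xi').
\end{equation}

\begin{lemma}\label{Lreal}
\begin{enumerate}
\item[(i)] Let $K=\dim E+2$ and let $B\subset E\times\R$ be bounded. There is an affine map from $B$ to the probability vectors on $\{1,\dots,K\}$ with all entries at least $1/(2K)$, whose preference function is a positive multiple of $G$.
\item[(ii)] Let $\eta_1,\eta_2,\dots$ be preference functions on a common domain. If $c_l\ge0$ and $0<\Sigma:=\sum_l\sqrt{c_l}<\infty$, then $\Sigma^{-2}\sum_lc_l\eta_l$ is a preference function.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The preference between probability vectors $p,p'$ is $p^\top Sp'$, where $S=(\sgn(i-j))_{i,j\le K}$. Put $\chi:=((-1)^i)_{i\le K}$. As $K$ is even, $S\chi=-\mathbf 1$. The identity $(Sp)_{i+1}-(Sp)_i=p_i+p_{i+1}$ shows that $\ker S\subset\R\chi$. Hence $S$ is nonsingular.

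Let $p_0:=\mathbf 1/K$. Then $\chi^\top Sp_0=1$, so the $S$-orthogonal complement of $p_0$ and $\chi$ is a symplectic space of dimension $K-2$. We identify it with $E$. Its elements satisfy $\mathbf 1^\top u=\chi^\top Su=0$, and $\mathbf 1^\top\chi=0$. For small $\varepsilon>0$, the map
\[
p(u,v):=p_0+\varepsilon u+\varepsilon^2v\chi
\]
therefore sends $B$ to probability vectors with entries at least $1/(2K)$. Moreover, $p(\xi)^\top Sp(\xi')=\varepsilon^2G(\xi,\xi')$.

(ii) By an increasing transformation, place the labels of the $l$-th model in $(l,l+1)$. Choose $l$ with probability $\pi_l:=\sqrt{c_l}/\Sigma$, independently of $x$, and draw the label from that model. The preference function is $\sum_l\pi_l^2\eta_l+\sum_{l\ne l'}\pi_l\pi_{l'}\sgn(l-l')$, and the second sum is zero.
\end{proof}

\subsection{A Cantor Construction}

Fix a power of two $\gamma\le1/2$ and a power of four $M\ge(32/\gamma)^2$. Put $\bar m:=\gamma M/8$, and call $s$ \emph{admissible} if $2\le M^s\le\bar m$. For such $s$, set $m_j:=\bar m$ if $m_1\cdots m_{j-1}<M^{(j-1)s}$, and $m_j:=2$ otherwise. By induction,
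\begin{equation}\label{branch}
M^{js-1}\le m_1\cdots m_j\le M^{js+1}.
\end{equation}
A \emph{Cantor variable of dimension $s$} is
\[
z(\tau):=\sum_{j\ge1}\tau_jM^{-j},
\]
where the digits $\tau_j$ are independent and uniform on $\{0,\dots,m_j-1\}$. The digits after position $j$ contribute a number in $[0,\gamma M^{-j}/8]$. In particular, two values whose digits first differ at position $j$ are at least $M^{-j}/2$ apart.

Independently of $\tau$, let $a=(a_j)_{j\ge1}$ have independent digits, uniform on $\{1,\dots,b\}$. We look for a skew-symmetric function $\Psi(a,a')$ such that, whenever $a$ and $a'$ first differ at position $j$,
\begin{equation}\label{Psi}
|M^j\Psi(a,a')|\le4\qquad\text{and}\qquad\dist(M^j\Psi(a,a'),\Z)\ge3\gamma/4 .
\end{equation}
We then put
\begin{equation}\label{Phi}
\Phi:=z(\tau)-z(\tau')+\Psi(a,a').
\end{equation}
The second inequality in \eqref{Psi} prevents cancellation between the two parts of $\Phi$. As a result their noise exponents add.

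\begin{lemma}\label{LPhi}
Assume \eqref{Psi}. If $j$ is the first position with $(a_j,\tau_j)\ne(a_j',\tau_j')$, then
\begin{equation}\label{gap}
\frac\gamma2M^{-j}\le|\Phi|\le\frac\gamma4M^{1-j}.
\end{equation}
Consequently, for fixed $(a,\tau)$ and random $(a',\tau')$, the event $|\Phi|\le t$ has probability $\lesssim t^q$, where $q=\log_Mb+s$.
\end{lemma}

\begin{proof}
The number $M^j(z(\tau)-z(\tau'))$ is within $\gamma/8$ of the integer $\tau_j-\tau_j'$. If $a_j\ne a_j'$, then $M^j|\Phi|\ge3\gamma/4-\gamma/8\ge\gamma/2$. If $a_j=a_j'$, then $\tau_j\ne\tau_j'$ and $M^j|\Psi|\le4/M$, so $M^j|\Phi|\ge1-\gamma/8-4/M\ge\gamma/2$. In both cases
\[
|\Phi|\le\gamma M^{1-j}/8+4M^{-j}\le\gamma M^{1-j}/4 .
\]
This proves \eqref{gap}. Hence $|\Phi|<\gamma M^{-j}/2$ forces the first $j$ pairs of digits to agree. By \eqref{branch}, that event has probability $\asymp M^{-jq}$.
\end{proof}

For $\gamma=1/2$, a simple solution of \eqref{Psi} is
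\begin{equation}\label{Psi0}
\Psi_0(a,a'):=\frac12M^{-j}\sgn(a_j-a_j')=\frac{M-1}{2M}\sum_{l\ge1}M^{-l}\sgn\big(R_l(a)-R_l(a')\big).
\end{equation}
Here $j$ is the first position at which $a$ and $a'$ differ, and $R_l(a)$ is the lexicographic rank of the word $a_1\cdots a_l$. Each sign in the sum is the preference function of a deterministic label. By Lemma \ref{Lreal}(ii), a positive multiple of $\Psi_0$ is a preference function.

We will use $\Psi_0$ when $\alpha<2$. For higher smoothness we need a solution of \eqref{Psi} that is a polynomial in suitable coordinates.

\begin{definition}
A \emph{digit system} of size $b$ and margin $\gamma$ in $E$ consists of points $g_i=(u_i,v_i)\in E\times\R$, $1\le i\le b$, such that $|v_i|\le1$, $|\omega(u_i,u_{i'})|\le1$, and $\dist(G(g_i,g_{i'}),\Z)\ge\gamma$ for $i\ne i'$.
\end{definition}

Given a digit system, put $\lambda:=M^{-1/2}$ and $\xi(a):=(w(a),\zeta(a))$, where
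\begin{equation}\label{xi}
w(a):=\sum_{l\ge1}\lambda^lu_{a_l},\qquad
\zeta(a):=\sum_{l\ge1}\lambda^{2l}v_{a_l}+\sum_{1\le l<l'}\lambda^{l+l'}\omega(u_{a_l},u_{a_{l'}}).
\end{equation}
If $\sigma$ denotes the left shift, then
\begin{equation}\label{selfsim}
\xi(a)=D_\lambda\big(g_{a_1}*\xi(\sigma a)\big).
\end{equation}

\begin{lemma}\label{Lheis}
The function $\Psi(a,a'):=G(\xi(a),\xi(a'))$ satisfies \eqref{Psi}. If $a$ and $a'$ first differ at position $j$, then $|\xi(a)-\xi(a')|\lesssim\lambda^j$.
\end{lemma}

\begin{proof}
By \eqref{inv} and \eqref{selfsim}, removing a common first digit multiplies $\Psi$ by $M$. So it suffices to check \eqref{Psi} for $j=1$. Expanding \eqref{xi} and using $\lambda\le\gamma/32$, we obtain
\[
|M\Psi(a,a')-G(g_{a_1},g_{a_1'})|\le\frac{2\lambda^2}{1-\lambda^2}+2\Big(\frac1{(1-\lambda)^2}-1\Big)\le5\lambda\le\frac\gamma4 .
\]
Since $|G(g_i,g_{i'})|\le3$, this gives \eqref{Psi}. For the last claim, the terms of \eqref{xi} that involve a digit at position $j$ or later have total size $O(\lambda^j)$.
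\end{proof}

For this choice of $\Psi$,
\begin{equation}\label{poly}
\Phi=G\big((w(a),\zeta(a)+z(\tau)),\,(w(a'),\zeta(a')+z(\tau'))\big).
\end{equation}
By Lemma \ref{Lreal}(i), a positive multiple of $\Phi$ is the preference function of a model with $\dim E+2$ label values.

\begin{lemma}\label{Ldigits}
There are digit systems with the following parameters:
\begin{enumerate}
\item[(a)] size $b$, margin $1/2$ and $\dim E=b$, for every even $b$;
\item[(b)] size $8^N$, margin $4^{-N-2}$ and $\dim E=2$, for every $N\ge1$;
\item[(c)] size $2^N$, margin $1/4$ and $\dim E\le CN^3$, for every $N\ge1$, with $C$ absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u_i$ be the standard basis of $\R^b$, let $v_i=0$, and let $\omega(u_i,u_{i'}):=\frac12\sgn(i-i')$. This form is nondegenerate by the proof of Lemma \ref{Lreal}.

(b) Let $\omega$ be the determinant on $\R^2$. Put $Q(0):=0$ and $Q(u):=1$ for the other $u\in\{0,1\}^2$. Define
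\[
\Gamma:=\{(u,Q(u)+2i):u\in\{0,1\}^2,\ i\in\{0,1\}\},
\]
and let $\Gamma_0:=\{0\}$ and $\Gamma_{N+1}:=\{g*D_2\xi:g\in\Gamma,\ \xi\in\Gamma_N\}$. We show by induction that $\Gamma_N$ has $8^N$ points and that $G$ is a nonzero integer on pairs of distinct points. Consider $g*D_2\xi$ and $g'*D_2\xi'$ with $(g,\xi)\ne(g',\xi')$, where $g$ and $g'$ have parameters $(u,i)$ and $(u',i')$.
\begin{itemize}
\item If $u\ne u'$, the two points are congruent to $g$ and $g'$ modulo $2$. So $G\equiv Q(u)+Q(u')+\omega(u,u')\equiv1\pmod2$.
\item If $u=u'$ and $i\ne i'$, then \eqref{inv} gives the value $4G(\xi,\xi')\pm2\ne0$.
\item If $g=g'$, the value is $4G(\xi,\xi')$, which is nonzero by induction.
\end{itemize}
A second induction shows that every $(u,v)\in\Gamma_N$ has $u\in[0,2^N)^2$ and $|v|\le2\cdot4^N-2^N-1$. Indeed, one step replaces $|v|$ by at most $3+4|v|+2^{N+1}$. Thus $1\le|G|\le5\cdot4^N$ on pairs of distinct points. The set $D_{2^{-N-2}}\Gamma_N$ is the required system.

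(c) Let $e_\pi$ be orthonormal vectors indexed by the binary words of length less than $N$. For $i\in\{0,1\}^N$ put
\[
U_i:=\sum_{l:\,i_l=1}e_{i_1\cdots i_{l-1}},\qquad V_i:=\sum_{l:\,i_l=0}e_{i_1\cdots i_{l-1}} .
\]
These vectors have squared norm at most $N$. Also, $\langle U_i,V_{i'}\rangle$ is $1$ if $i$ is lexicographically greater than $i'$, and $0$ otherwise.

The Johnson--Lindenstrauss lemma \cite{JL}, in its inner product form, states that any $L$ vectors can be mapped linearly into $\R^m$, with $m=O(\varepsilon^{-2}\log L)$, so that each inner product changes by at most $\varepsilon$ times the product of the norms. Let $T$ be such a map for our $2^{N+1}$ vectors and $\varepsilon=1/(4N)$. Then $m=O(N^3)$. On $\R^m\times\R^m$ take $\omega((U,V),(U',V')):=\langle U,V'\rangle-\langle V,U'\rangle$. Put $u_i:=(TU_i,TV_i)/\sqrt2$ and $v_i:=0$. Then $|\omega(u_i,u_{i'})|\in[1/4,3/4]$ for $i\ne i'$.
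\end{proof}

\subsection{The Extremal Distributions}\label{Smodel}

Fix $\alpha,\varrho>0$ and $0<q<q^*(\alpha,\varrho)$. There are a rational $s_1>0$ and a number $s_2\in(0,1)$ with
\begin{equation}\label{split}
s_1+s_2=q,\qquad\kappa s_1+s_2<\varrho .
\end{equation}
Indeed, take $s_2$ close to $0$ if $\alpha\le1$, and just below $\min\{q,1\}$ if $\alpha>1$. Write $\varrho-\kappa s_1-s_2=rs_3$ with an integer $r\ge1$ and $s_3\in(0,1)$. Take $\gamma=1/2$, and choose a large power of four $M$ such that $b:=M^{s_1}$ is an even integer and $s_2,s_3$ are admissible.

Put $\lambda:=M^{-1/\kappa}\le1/64$ and $w(a):=\sum_l\lambda^lu_{a_l}$, where $u_1,\dots,u_b$ is the standard basis of $\R^b$. If $\alpha<2$, take $\zeta:=0$ and $\Psi:=\Psi_0$. If $\alpha\ge2$, take $\zeta$ and $\Psi$ from \eqref{xi} and Lemma \ref{Lheis}, with the digit system of Lemma \ref{Ldigits}(a).

Let $z(\tau)$ be a Cantor variable of dimension $s_2$, let $z_1,\dots,z_r$ be Cantor variables of dimension $s_3$, and let $\iota$ be uniform on $\{0,1\}$. These variables and $a$ are independent. Define
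\begin{equation}\label{model}
X:=\big(w(a),\ \zeta(a)+z(\tau),\ z_1,\dots,z_r,\ \iota\big)\in\R^{b+r+2}.
\end{equation}
Let $\PX$ be its law and $\X$ its range, which is compact. The last $r+1$ coordinates are needed only for the minimax lower bound.

For $h\in(0,1]$ let $j,j'\ge0$ be the least integers with $\lambda^j\le h$ and $M^{-j'}\le h$. An \emph{$h$-cell} is the subset of $\X$ obtained by fixing $\iota$, the first $j$ digits of $a$, and the first $j'$ digits of each Cantor variable.

\begin{proposition}\label{Pmodel}
Every $h$-cell has diameter $\lesssim h$ and probability $\asymp h^\varrho$, and distinct $h$-cells are at distance $\gtrsim h$. A positive multiple of $\Phi$ is a preference function on $\X$. It satisfies Assumption \ref{Asmooth} and $\mathbf{NA}(q)$ for some $A$.
\end{proposition}

\begin{proof}
If $a$ and $a'$ first differ at position $l$, then $|w(a)-w(a')|\asymp\lambda^l$. Hence $|\zeta(a)-\zeta(a')|\lesssim|w(a)-w(a')|$, and $X$ is a bi-Lipschitz image of $(w,z,z_1,\dots,z_r,\iota)$. This gives the claims on diameters and distances, and shows that $X$ determines all the digits. By \eqref{branch}, a cell has probability
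\[
\asymp b^{-j}M^{-j'(s_2+rs_3)}\asymp h^{\kappa s_1+s_2+rs_3}=h^\varrho .
\]

If $\alpha\ge2$, then \eqref{poly} shows that $\Phi$ is a polynomial in $(x,x')$ and that a positive multiple of it is realized by affine conditional probabilities. Multiplying by a smooth cutoff gives Assumption \ref{Asmooth}.

Now let $\alpha<2$. A multiple of $z(\tau)-z(\tau')$ is a preference function by Lemma \ref{Lreal}(i) with $E=\{0\}$. So is a multiple of $\Phi$, by \eqref{Psi0} and Lemma \ref{Lreal}(ii). It remains to extend $\Psi_0$ to a $C^\alpha$ function of $(w,w')$. For a word $\pi$ of length $l$ put $w_\pi:=\sum_{i\le l}\lambda^iu_{\pi_i}$. The balls $B(w_\pi,\lambda^l/2)$ of two words are nested if one word extends the other, and disjoint otherwise. Fix a smooth $\varphi$ equal to $1$ on $B(0,1/4)$ and supported in $B(0,1/2)$. Then $\varphi_\pi(w):=\varphi((w-w_\pi)/\lambda^l)$ equals $1$ at $w(a)$ if $a$ begins with $\pi$, and $0$ at every other $w(a)$. Hence
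\[
\frac12\sum_{l\ge1}\ \sum_{|\pi|=l-1}\ \sum_{i\ne i'}\lambda^{\alpha l}\sgn(i-i')\,\varphi_{\pi i}(w)\varphi_{\pi i'}(w')
\]
extends $\Psi_0$. Its terms have pairwise disjoint supports and uniformly bounded $C^\alpha$ norms, and their $C^k$ norms tend to zero. So the series converges in $C^k$. At most two terms contribute at any two given points, so the sum lies in $C^\alpha$.

In both cases $\mathbf{NA}(q)$ follows from Lemma \ref{LPhi} and \eqref{split}.
\end{proof}

We can now prove the first three theorems.

\begin{proof}[Proof of Theorem \ref{Trange}]
Part (i) follows from Lemma \ref{Ldiag} by letting $t\to0$. Part (ii) follows from Proposition \ref{Pmodel}, whose cells give the covering required by Assumption \ref{Adim}. For (iii), let $T$ be the Lipschitz map and apply Lemma \ref{Lcube} to $F(u,u'):=\eta(Tu,Tu')$ with $a=\min\{\alpha,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tgrades}]
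With $K$ label values, $\eta(x,x')=p(x)^\top Sp(x')$. The skew-symmetric matrix $S$ has rank at most $2m$, where $m=\lfloor K/2\rfloor$. Hence $\eta(x,x')=\omega(u(x),u(x'))$ for a bounded measurable map $u$ into a symplectic space $\R^{2m}$. Write $u(x)=|u(x)|\bar u(x)$ with $\bar u(x)$ on the unit sphere, using a fixed direction when $u(x)=0$. Then $|\eta(x,x')|\lesssim|\omega(\bar u(x),\bar u(x'))|$. Apply Lemma \ref{Ldiag} to the law of $\bar u(X)$ and a cutoff of $\omega$, with $\alpha=2$ and $\varrho=2m-1$. This gives $\PX^2\{|\eta|\le t\}\gtrsim t^m$, so $q_K\le m$.

If $X$ is uniform on $[0,1]$ and $Y$ is Bernoulli with mean $X$, then $\eta(x,x')=x-x'$ and $\mathbf{NA}(1)$ holds. Thus $q_2=q_3=1$.

Given a digit system, take $M:=(32/\gamma)^2$, $s:=\log_M\bar m$ and $X:=(w(a),\zeta(a)+z(\tau))$. By Lemmas \ref{LPhi} and \ref{Lheis} and by \eqref{poly}, we obtain a distribution with $\dim E+2$ label values that satisfies $\mathbf{NA}(q)$ for
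\[
q=\frac{\log(128\,b/\gamma)}{2\log(32/\gamma)} .
\]
For the systems in Lemma \ref{Ldigits}(b), there are four label values and $q\to\log32/\log16=5/4$ as $N\to\infty$. For those in (c), there are $O(N^3)$ label values and $q\ge N/14$. Since $q_K$ is nondecreasing and at least $1$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmargin}]
Suppose such a distribution exists. Since $\eta(x,x)=0$, we have $\Delta(x,x')\le|x-x'|$. By \eqref{pigeon}, $m_t:=\PX^2\{\Delta<t\}\gtrsim t^\varrho$ for $t\le1$. By $\mathbf{TN}(q)$, at least half of this mass has $|\eta|>(m_t/(2A))^{1/q}$. Thus \eqref{MN} gives $t^\beta\gtrsim t^{\varrho(1+1/q)}$, and so $\beta\le\varrho(1+1/q)$.

Conversely, choose $b$ so that $\lambda:=b^{-1/\varrho}\le1/4$, and let $X:=\sum_l\lambda^lu_{a_l}\in\R^b$ with $u_i$ the standard basis. Let $\eta$ be a positive multiple of \eqref{Psi0} with $M:=b^{1/q}$; that formula and its realization are valid for every real $M>1$. The pairs whose digits first differ at position $j$ have probability $\asymp b^{-j}$ and satisfy $|\eta|\asymp b^{-j/q}$. They also satisfy $\Delta\gtrsim\lambda^j$, since changing the sign requires changing one of the first $j$ digits of one of the two points. Summing geometric series gives $\mathbf{TN}(q)$, and \eqref{MN} for every $\beta\le\varrho(1+1/q)$. Assumption \ref{Adim} holds because $\X$ is a union of $b^j$ sets of diameter $O(\lambda^j)$.
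\end{proof}

\section{Deriving the Minimax Learning Rates}\label{Srates}

We first bound the risk of \eqref{est}. We then check that the marginal \eqref{model} satisfies the strong density condition, and perturb its preference function to get the lower bound.

\subsection{Bounding the Risk of the Estimator}

In this subsection $P\in\mathcal P_{\rm TN}$, $h=n^{-1/(2\alpha+\varrho)}$ and $\delta:=h^\alpha$, so that $nh^\varrho=\delta^{-2}$. The constants $c,C>0$ depend only on the parameters of the class.

\begin{lemma}\label{Lweights}
For each $x\in\X$, with probability at least $1-C\exp(-c\delta^{-2})$, the constraints defining $W(x)$ are feasible and $J(W(x))\le C$.
\end{lemma}

\begin{proof}
Take $\nu$ from Assumption \ref{Adens} and put $m:=h^\varrho/A$. The function $g:=m\,d\nu/d\PX$ can be chosen with values in $[0,1]$ and vanishing off $\supp\nu$. Let $\phi=(\phi_1,\dots,\phi_D)$ be an $L_2(\nu)$-orthonormal basis of the restrictions of $\Pi_k$ to $\supp\nu$. Assumption \ref{Adens} gives $|\phi|^2\le A$ on $\supp\nu$. The matrix
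\[
H:=\frac1{nm}\sum_{i=1}^ng(X_i)\phi(X_i)\phi(X_i)^\top
\]
has mean $I$. Its summands are independent and positive semi-definite, with norm at most $R:=A/(nm)$. The matrix Chernoff bound \cite[Theorem 1.1]{Tropp} says that such a sum has an eigenvalue below $1/2$ with probability at most $D\exp(-1/(8R))$. By the scalar Chernoff bound, $\sum_ig(X_i)>2nm$ has probability at most $\exp(-nm/3)$.

Outside these two events put
\[
W_i:=\frac{g(X_i)}{nm}\,\phi(x)^\top H^{-1}\phi(X_i).
\]
Then $\sum_iW_i\phi(X_i)=\phi(x)$, so $W$ is feasible. Moreover,
\[
\sum_{i:\,g(X_i)>0}\frac{W_i^2}{g(X_i)}=\frac{\phi(x)^\top H^{-1}\phi(x)}{nm}\le\frac{2A}{nm}.
\]
Since $g\le1$, we get $nh^\varrho\|W\|_2^2\le2A^2$. The Cauchy--Schwarz inequality gives $\|W\|_1^2\le4A$. Hence $J(W(x))\le J(W)\le4A+2A^2$.
\end{proof}

\begin{proposition}\label{Pupper}
We have $\E\,\mathcal E(f_{\mathbf z})\le C\delta^{1+q}$.
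\end{proposition}

\begin{proof}
Fix $x,x'\in\X$. Condition on $X_1,\dots,X_n$, and suppose that the conclusion of Lemma \ref{Lweights} holds at both points. Since $\eta(X_i,X_i)=0$, the conditional mean of $f_{\mathbf z}(x,x')$ is
\[
\sum_{i,j=1}^nW_i(x)W_j(x')\eta(X_i,X_j).
\]
The product weights reproduce the Taylor polynomial of degree $k$ at $(x,x')$ of the extension of $\eta$. So this mean differs from $\eta(x,x')$ by at most $Ch^\alpha\|W(x)\|_1\|W(x')\|_1\le C\delta$.

Changing the single label $Y_i$ changes $f_{\mathbf z}(x,x')$ by at most
\[
c_i:=2|W_i(x)|\,\|W(x')\|_1+2|W_i(x')|\,\|W(x)\|_1,
\]
and $\sum_ic_i^2\le C\delta^2$. The labels are conditionally independent. By McDiarmid's inequality \cite{McD}, a deviation of size $t$ from the conditional mean has probability at most $2\exp(-2t^2/\sum_ic_i^2)$. Adding the failure probability in Lemma \ref{Lweights} and enlarging $C$, we obtain
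\[
\mathbb P\{|f_{\mathbf z}(x,x')-\eta(x,x')|\ge t\}\le C\exp(-ct^2/\delta^2),\qquad0<t\le1 .
\]
A pair contributes to \eqref{excess} only if $|f_{\mathbf z}-\eta|\ge|\eta|$ there. Fubini's theorem and $\mathbf{TN}(q)$ now give
\[
\E\,\mathcal E(f_{\mathbf z})\le C\int|\eta|e^{-c\eta^2/\delta^2}d\PX^2\le CA\sum_{l\ge1}(l\delta)^{1+q}e^{-c(l-1)^2}\lesssim\delta^{1+q}.\qedhere
\]
\end{proof}

\subsection{Verifying the Strong Density Condition}

\begin{lemma}\label{Ldens}
The marginal \eqref{model} satisfies Assumption \ref{Adens} for some $A$.
\end{lemma}

\begin{proof}
Say that a compactly supported probability measure has \emph{constant $L$} if, for all polynomials $p$ of degree at most $k$, the supremum of $p^2$ on its support is at most $L$ times the integral of $p^2$. Every such measure has a finite constant, since norms on a finite-dimensional space are equivalent. An affine image has the same constant. A product measure has the product of the constants, as one sees by applying the inequality to one factor at a time.

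The rescaled tails $\sum_{l\ge1}\tau_{j+l}M^{-l}$ of a Cantor variable have a constant independent of $j$. Indeed, fixing their first $k$ digits gives at least $2^k\ge k+1$ subsets of $[0,1]$. Each has probability at least $M^{-k}$, and their mutual distances are at least $M^{-k}/2$. Each subset contains a point where $p^2\le M^k\int p^2$. Lagrange interpolation at $k+1$ of these points bounds $p$ on $[0,1]$.

Let $\nu$ be the law of $X$ given the digits that define an $h$-cell containing $x$. By the formula for $w$, and by \eqref{selfsim} if $\alpha\ge2$, the vector $X$ is then an affine function of $(w(\sigma^ja),\zeta(\sigma^ja))$ and of the rescaled tails of the Cantor variables. These are independent, and the law of the first does not depend on $j$. So $\nu$ has a constant independent of $x$ and $h$. Its support is the cell, which has diameter $\lesssim h$, and $h^\varrho\nu\lesssim\PX$. Replacing $h$ by a small fixed multiple of $h$ completes the proof.
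\end{proof}

\subsection{The Minimax Lower Bound}

By \eqref{gap}, the values of $|\Phi|$ leave a gap at every scale. A perturbation whose size lies in such a gap controls the sign on many pairs without destroying the noise condition.

\begin{proposition}\label{Plower}
Under the hypotheses of Theorem \ref{Tminimax}, every estimator $\widehat f$ satisfies
\[
\sup_{P\in\mathcal P_{\rm NA}}\E\,\mathcal E(\widehat f)\gtrsim n^{-\frac{\alpha(1+q)}{2\alpha+\varrho}} .
\]
\end{proposition}

\begin{proof}
We use the marginal \eqref{model}, padded with zero coordinates if $d$ is larger. Let $\varepsilon<3\gamma/8$ be a positive constant to be chosen. Let $j\ge1$ be the least integer such that
\[
\delta:=\frac{3\gamma}8M^{-j}\le\varepsilon n^{-\alpha/(2\alpha+\varrho)},
\]
and put $h:=\delta^{1/\alpha}$. Then $\delta\ge\varepsilon n^{-\alpha/(2\alpha+\varrho)}/M$. Call a pair \emph{close} if $(a_l,\tau_l)=(a_l',\tau_l')$ for all $l\le j$. By \eqref{gap},
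\begin{equation}\label{close}
|\Phi|\le2\delta/3\ \text{ on close pairs},\qquad|\Phi|\ge4\delta/3\ \text{ on all other pairs}.
\end{equation}

Let $Q_1,\dots,Q_N$ be the $h$-cells with $\iota=0$. For $\theta\in\{-1,1\}^N$ put $\psi_\theta:=\delta\sum_i\theta_i\mathbf 1_{Q_i}$ and
\[
\Phi_\theta(x,x'):=\Phi(x,x')+\psi_\theta(x)\iota(x')-\iota(x)\psi_\theta(x').
\]
The added term is the determinant of the bounded plane vectors $(\psi_\theta(x),\iota(x))$ and $(\psi_\theta(x'),\iota(x'))$. By Lemma \ref{Lreal}(i), a fixed multiple of it is realized with four label values. Mixing this model with that of Proposition \ref{Pmodel}, as in Lemma \ref{Lreal}(ii), gives a distribution $P_\theta$ with preference function $c_0\Phi_\theta$. Neither $c_0>0$ nor the mixing weights depend on $n$, $\varepsilon$ or $\theta$.

We check that $P_\theta\in\mathcal P_{\rm NA}$ for a fixed large $A$. Assumption \ref{Adens} is Lemma \ref{Ldens}. The added term takes values in $\{0,\pm\delta\}$, so \eqref{close} gives $|\Phi_\theta|\ge|\Phi|/4$ everywhere, and $\mathbf{NA}(q)$ is inherited from $\Phi$. For smoothness, let $c_1h$ be a lower bound on the distance between $h$-cells. Take the function equal to $\delta\theta_i$ on the $c_1h/3$-neighbourhood of $Q_i$ and zero elsewhere. Convolve it with a smooth mollifier of radius $c_1h/4$. The result extends $\psi_\theta$ and has $C^\alpha$ norm $\lesssim\delta h^{-\alpha}=1$. Since $\iota$ is a bounded coordinate on $\X$, Assumption \ref{Asmooth} follows.

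Suppose that $\theta$ and $\theta'$ differ only in coordinate $i$. The conditional label laws then differ only for $x\in Q_i$, and only on four atoms. The probabilities of these atoms are bounded below by a constant and differ by $O(\delta)$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we get
\[
\mathrm{KL}(P_\theta^n\,\|\,P_{\theta'}^n)\lesssim n\delta^2h^\varrho\le\varepsilon^{2+\varrho/\alpha}.
\]
Choose $\varepsilon$ so that the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence, for uniformly random $\theta$, any guess of $\theta_i$ based on the sample is wrong with probability at least $1/4$.

We conclude by Assouad's averaging argument \cite{Tsy}. Let $T_i$ be the set of close pairs with $x\in Q_i$ and $\iota(x')=1$. By \eqref{close}, on $T_i$ the function $\Phi_\theta$ has sign $\theta_i$ and absolute value at least $\delta/3$. For a fixed pair in $T_i$, the prediction of $\widehat f$ is thus a guess of $\theta_i$. The sets $T_i$ are disjoint, and by \eqref{branch} their union has probability $\asymp M^{-jq}\asymp\delta^q$. By \eqref{excess} and Fubini's theorem,
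\[
2^{-N}\sum_\theta\E_\theta\,\mathcal E(\widehat f)\ge\frac{c_0\delta}{12}\,\PX^2\Big(\bigcup_iT_i\Big)\gtrsim\delta^{1+q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tminimax}]
Combine Propositions \ref{Pupper} and \ref{Plower}. All the distributions $P_\theta$ have the same marginal, so the lower bound applies to estimators that know it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cfast} and Remark \ref{Rfour}]
A suitable $q$ exists if and only if $\alpha(1+q^*)>2\alpha+\varrho$, that is, $\alpha(q^*-1)>\varrho$. By \eqref{qstar}, this fails if $\alpha\le2$ or $\varrho\le1$, and in those cases $(\alpha-2)(\varrho-1)<2$. If $\alpha>2$ and $\varrho>1$, the condition reads $\alpha(\varrho-1)>2\varrho$, which is $(\alpha-2)(\varrho-1)>2$.

For the remark, take a four-label example from the proof of Theorem \ref{Tgrades} with $(1+q)/2>\theta$. Its preference function is a polynomial, so Assumption \ref{Asmooth} holds for every $\alpha$. The proof of Lemma \ref{Ldens} does not use the separation of cells. It therefore gives Assumption \ref{Adens} for this example, for every $k$, with $\varrho=2\log_Mb+s$. The exponent in Proposition \ref{Pupper} tends to $(1+q)/2$ as $\alpha\to\infty$, so it exceeds $\theta$ for large $\alpha$.
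\end{proof}

\end{document}
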